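# EXTENSION OF o-LIPSCHITZ MAPPINGS: THE TRADE-OFF BETWEEN ORDER AND NORM

Claude

*Autonomous unpublished manuscript*

An o-Lipschitz mapping into a Banach lattice has two Lipschitz constants, a number and a vector. We ask how well an extension can keep both. For mappings from subsets of Euclidean $n$-space into an infinite dimensional $L_2$, the number can be kept up to a factor $a\ge 1+\varepsilon$ and the vector up to a factor $b\ge\sqrt2+\varepsilon$ as soon as $ab\ge C_\varepsilon\sqrt n$. Conversely, $ab\ge c\sqrt n$ is necessary, and for fixed $1<b<\sqrt2$ the best $a$ is exponential in $n$. The positive result holds in every order complete Banach lattice, provided an extension keeping the number is given. It has a version for every finite dimensional domain, which is sharp for mappings from $\ell_p^n$ into $L_1$.

**1. Introduction.** Papageorgiou [15] built a theory of generalized gradients for mappings into a Banach lattice that satisfy, on bounded sets, an inequality
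$$|f(x)-f(z)|\le y\|x-z\|.$$
The vector $y$ bounds the generalized o-directional derivative, and with it every generalized gradient. As he observes, such a mapping is also norm Lipschitz, with constant $\|y\|$. Its best norm Lipschitz constant $L$ may be much smaller, however. For the identity of $\ell_2^n$ we have $L=1$ and $\|y\|\ge\sqrt n$. If $f$ is given only on a subset, can we extend it while retaining control of both $L$ and $y$?

Each half of this question has a classical answer. McShane's formula [12] keeps $y$ and, between Hilbert spaces, Kirszbraun's theorem [9] keeps $L$. On $\ell_2^n$, the theorem of Lee and Naor [10] keeps both at the cost of multiplying each by $C\sqrt n$.

We show that the factor $\sqrt n$ has to be paid only once, and that it can be divided between the two constants almost at will. For mappings from subsets of $\ell_2^n$ into an infinite dimensional $L_2$, an extension with constants $aL$ and $by$ always exists if
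$$a\ge1+\varepsilon,\qquad b\ge\sqrt2+\varepsilon,\qquad ab\ge C_\varepsilon\sqrt n .$$
All three conditions are sharp. For $n\ge2$ the value $a=1$ is impossible, whatever $b$ is. The product $ab$ must be at least $c\sqrt n$. Finally, as $b$ drops below $\sqrt2$, the best $a$ jumps from order $\sqrt n$ to exponential order. The positive result remains true for any order complete range, if $L$ is taken to be the constant of a given norm Lipschitz extension.

Throughout, $X$ is a real normed space of finite dimension $n\ge1$ and $Y$ is an order complete Banach lattice. The symbol $C_\varepsilon$ denotes constants that depend on $\varepsilon$ alone.

In §2 we formulate the problem and attach two geometric constants to $X$. In §3 we develop the approximation tools. The main one smooths $e^{if/R}$ instead of $f$, and recovers the phase with the help of McShane's extension. In §4 we prove the extension theorem, and in §5 the necessary conditions. As an application we find that the Lipschitz extension constant from $\ell_2^n$ into $L_2\cap L_\infty$ has exact order $n^{1/4}$. The last section compares these results with earlier work.

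**2. Admissible pairs.** For $e\ge0$ let $Y_e$ be the ideal of $Y$ generated by $e$. By Kakutani's theorem, $Y_e$ is lattice isomorphic to a space $C(K)$, with $e$ corresponding to $1$. Since $Y$ is order complete, open subsets of $K$ have open closures (see [17]). An inequality among finitely many elements of $Y$ can therefore be checked pointwise.

DEFINITION 2.1. Let $\varnothing\ne S\subseteq X$. A mapping $f\colon S\to Y$ has *norm constant* $L\ge0$ if $\|f(x)-f(z)\|\le L\|x-z\|$ on $S$. It has *order constant* $y\in Y$, $y\ge0$, if $|f(x)-f(z)|\le y\|x-z\|$ on $S$. When both hold, we call it *$(L,y)$-Lipschitz*.

If $f$ has order constant $y$ on $S$, its *McShane extension* is
$$g(x)=\inf_{s\in S}\,\bigl(f(s)+y\|x-s\|\bigr).$$
The infimum exists, since $f(s_0)-y\|x-s_0\|$ is a lower bound for any $s_0\in S$. As in the scalar case, $g=f$ on $S$ and $g$ has order constant $y$ on $X$.

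DEFINITION 2.2. A pair of numbers $a,b\ge1$ is *admissible* for $(X,Y)$ if the following holds. Whenever $f\colon X\to Y$ has norm constant $L$ and its restriction to a nonempty set $S$ has order constant $y$, there is an $(aL,by)$-Lipschitz mapping $F\colon X\to Y$ with $F=f$ on $S$.

*Note.* We take $f$ to be defined on all of $X$ in order to separate our question from the ordinary extension problem. If $X=\ell_2^n$ and $Y=L_2$, Kirszbraun's theorem extends any mapping on $S$ without increasing its norm constant. In that case admissibility says exactly that every $(L,y)$-Lipschitz mapping on a subset has an $(aL,by)$-Lipschitz extension.

DEFINITION 2.3. A number $\kappa\ge1$ is a *smoothing constant* for $X$ if there is a probability density $\rho$, supported in the unit ball, such that
$$\int|\rho(w+h)-\rho(w)|\,dw\le\kappa\|h\|\qquad(h\in X).$$
A number $\beta\in[1,2]$ is a *centering constant* for $X$ if for all $z,s_1,\dots,s_m\in X$ there is a probability vector $\lambda$ such that
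$$\sum_j\lambda_j\|s_j-s_i\|\le\beta\|z-s_i\|\qquad(i=1,\dots,m).$$

PROPOSITION 2.1. *For every $X$ we may take $\kappa=n$ and $\beta=2$. For $X=\ell_p^n$, $1\le p\le\infty$, we may take*
$$\kappa=\pi n^{\max(1/2,\,1/p)},\qquad \beta=\beta_p:=2^{\max(1/p,\,1-1/p)}.$$

*Proof.* For $\|h\|\le2$, the unit ball meets its translate by $h$ in a set containing a ball of radius $1-\|h\|/2$. So the uniform density gives $\kappa=n$. A point mass at an $s_j$ nearest to $z$ gives $\beta=2$.

Now let $\rho_0(w)=\prod_i\cos^2(\pi w_i/2)$ on $[-1,1]^n$, and $\rho_0=0$ elsewhere. Under this probability density the variables $\tan(\pi w_i/2)$ are independent, with mean $0$ and variance $1$. Hence
$$\int|\partial_h\rho_0|=\pi\int\Bigl|\sum_i h_i\tan(\pi w_i/2)\Bigr|\rho_0\le\pi\|h\|_2 .$$
Shrinking the cube by the factor $n^{-1/p}$ puts it inside the unit ball of $\ell_p^n$. The bound becomes $\pi n^{1/p}\|h\|_2\le\kappa\|h\|_p$.

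For the centering constant we may assume that $p<\infty$, $z=0$ and all $s_i\neq0$. For any probability vector $\lambda$, the operator $\xi\mapsto(\xi_i-\xi_j)_{i,j}$ from $L_p(\lambda)$ to $L_p(\lambda\times\lambda)$ has norm at most $\beta_p$. Indeed, this is clear for the exponents $1,2,\infty$, and the Riesz–Thorin theorem gives the rest. Summing over coordinates, we get
$$\sum_{i,j}\lambda_i\lambda_j\|s_i-s_j\|^p\le\beta_p^p\sum_i\lambda_i\|s_i\|^p .$$
Given a probability vector $\nu$, take $\lambda_i$ proportional to $\nu_i\|s_i\|^{-p}$. The last inequality and Jensen's inequality yield
$$\sum_{i,j}\nu_i\lambda_j\frac{\|s_i-s_j\|}{\|s_i\|}\le\beta_p.$$
By the minimax theorem, a single $\lambda$ satisfies this for all $\nu$. □

Fix $\kappa$ and $\rho$ as in Definition 2.3. For a norm continuous $u\colon X\to Y$ and $t>0$, define the Bochner integral
$$P_tu(x)=\int u(x+tw)\rho(w)\,dw .$$
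We also allow values in the complexification of $Y$, which is normed by $\|\,|u|\,\|$.

LEMMA 2.1. *The operator $P_t$ preserves norm constants and order constants. If $u$ has norm constant $L$, then $\|P_tu(x)-u(x)\|\le Lt$. If $|u|\le e$ on the balls of radius $t$ about $x$ and $z$, then $|P_tu(x)|\le e$ and*
$$|P_tu(x)-P_tu(z)|\le(\kappa/t)\|x-z\|\,e .$$

*Proof.* Use $\|\int u\|\le\int\|u\|$ and $|\int u|\le\int|u|$. For the last assertion, write the difference as the integral of $u$ against the difference of two translates of $t^{-n}\rho(\cdot/t)$. □

**3. Approximation in order and in norm.** In this section and the next, $f,S,L,y$ are as in Definition 2.2 and $g$ is the McShane extension of $f|_S$. We may assume that $S$ is closed, that $y\ne0$, and that $f(s_0)=0$ for some $s_0\in S$. Then $g$ takes its values in $Y_y$. We write
$$d(x)=\operatorname{dist}(x,S),\qquad U_r=\{x: d(x)\le3r\},$$
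and we choose for each $x$ a nearest point $\bar x\in S$. A *dyadic* number means an integer power of $2$.

We first bring $f$ close to $g$ in order, at little cost in norm.

LEMMA 3.1. *For every integer $J\ge1$ there is $\tilde f\colon X\to Y$ with norm constant $(1+12/J)L$ such that $|\tilde f-g|\le2^Jd\,y$. In particular, $\tilde f=f$ on $S$.*

*Proof.* For $m=2,4,\dots,2^J$ put
$$f_m=\bigl(f\wedge(g+md\,y)\bigr)\vee(g-md\,y),$$
and let $\tilde f$ be the average of these $J$ mappings. The bound on $|\tilde f-g|$ is clear. Put $w(x)=|f(x)-f(\bar x)|/d(x)$ off $S$ and $w=0$ on $S$. Then $\|w(x)\|\le L$.

Fix $x,z$, and argue pointwise in a principal ideal containing all the elements involved. The mappings $g\pm md\,y$ have order constant $(m+1)y$, so
$$|f_m(x)-f_m(z)|\le|f(x)-f(z)|+(m+1)y\|x-z\|.$$
The last term can be omitted wherever $f_m(x)=f(x)$ and $f_m(z)=f(z)$.

At a point where $f_m(x)\ne f(x)$ we have $|f(x)-g(x)|>md(x)y$. Since $|g(x)-f(\bar x)|\le d(x)y$, this gives $(m-1)y<w(x)$ there. If $m^*$ is the largest such $m$, the sum of $(m+1)y$ over all such $m$ is at most $6(m^*-1)y\le6w(x)$. The same applies to $z$. Hence
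$$|\tilde f(x)-\tilde f(z)|\le|f(x)-f(z)|+\frac6J\|x-z\|\bigl(w(x)+w(z)\bigr),$$
and we take norms. □

Next we glue approximations made at different scales. For dyadic $r$, let $\psi_r(x)$ be the function of $d(x)$ that equals $1$ at $r$, vanishes outside $(r/2,2r)$, and is affine on $[r/2,r]$ and on $[r,2r]$. It has Lipschitz constant $2/r$, and $\sum_r\psi_r=1$ off $S$.

LEMMA 3.2. *Let $a,b\ge1$. Suppose that for each dyadic $r$ we have an $(aL,by)$-Lipschitz mapping $F_r\colon U_r\to Y$ with*
$$\|F_r(x)-f(x)\|\le\alpha Lr,\qquad |F_r(x)-g(x)|\le\alpha'ry\qquad(x\in U_r).$$
*Put $h=\sum_r\psi_rF_r$ off $S$ and $h=f$ on $S$. Then $h$ is $((a+10\alpha)L,(b+10\alpha')y)$-Lipschitz.*

*Proof.* We have $\|h(x)-f(x)\|\le2\alpha Ld(x)$ and $|h(x)-g(x)|\le2\alpha'd(x)y$. Let $d(x)\le d(z)$. If $\|x-z\|\ge d(x)/2$, then $d(x)+d(z)\le5\|x-z\|$, and both estimates follow by comparison with $f$ and with $g$.

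Suppose $\|x-z\|<d(x)/2$. Any $r$ for which $\psi_r(x)$ or $\psi_r(z)$ is nonzero lies in $(d(x)/2,3d(x))$. There are at most three such $r$, and for each of them $x,z\in U_r$ and $\|x-z\|\le r$. Now
$$h(x)-h(z)=\sum_r\psi_r(x)\bigl(F_r(x)-F_r(z)\bigr)+\sum_r\bigl(\psi_r(x)-\psi_r(z)\bigr)\bigl(F_r(z)-f(z)\bigr).\tag{1}$$
This has norm at most $(a+6\alpha)L\|x-z\|$. The coefficients in the last sum add up to zero, so we may replace $f(z)$ there by $g(z)$. This gives the order bound $(b+6\alpha')y\|x-z\|$. □

The following lemma is the main step. We want to average over a ball of radius $\tau r$, which may be much larger than $r$. Such a ball reaches places where $f-g$ is large. Passing to an exponential removes this difficulty, because the exponential is bounded everywhere.

LEMMA 3.3. *Suppose $|f-g|\le2d\,y$. Let $\tau\ge1$ and $r>0$. There are mappings $F_r,E_r\colon U_r\to Y_y$, with $E_r\ge0$, such that for $x,z\in U_r$:*

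(i) $\|E_r(x)\|\le4\tau L$, $\ |F_r(x)-f(x)|\le rE_r(x)$ *and* $|F_r(x)-g(x)|\le24ry$;

(ii) $F_r$ *is $(12\tau L,(5+48\kappa/\tau)y)$-Lipschitz;*

(iii) *if $\|x-z\|\le r$, then*
$$|F_r(x)-F_r(z)|\le\|x-z\|\bigl((48\kappa/\tau)y+E_r(x)+E_r(z)\bigr).$$

*Proof.* Both $f$ and $g$ take values in $Y_y$, which we identify with $C(K)$, so that $y=1$. Put $R=12r$ and define on all of $X$
$$u=e^{if/R},\qquad v=P_{\tau r}u,\qquad E_r=48|v-u| .$$
The mapping $u$ has norm constant $L/R$, and $|u|=1$. By Lemma 2.1, $|v|\le1$ and $\|E_r(x)\|\le4\tau L$, and moreover
$$4R\|v(x)-v(z)\|\le4L\|x-z\|,\qquad 4R|v(x)-v(z)|\le\frac{48\kappa}{\tau}\|x-z\|.\tag{2}$$

Define $\Theta\colon\mathbb C\to\mathbb R$ by $\Theta(\xi+i\eta)=\arctan\bigl(\eta/\max(\xi,1/4)\bigr)$. This function has Lipschitz constant $4$, is bounded by $2$, and equals the argument on the half-plane $\xi\ge1/4$. Set
$$F_r=g+R\,\Theta\bigl(ve^{-ig/R}\bigr).$$
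On $U_r$ we have $|f-g|\le R/2$. So $ue^{-ig/R}$ has real part at least $7/8$, and $f=g+R\,\Theta(ue^{-ig/R})$. Hence $|F_r-f|\le4R|v-u|=rE_r$. Also $|F_r-g|\le2R$, which completes (i).

Directly from the definition,
$$|F_r(x)-F_r(z)|\le4R|v(x)-v(z)|+5\|x-z\|.\tag{3}$$
With (2), this gives the order constant in (ii). We claim that for $x,z\in U_r$ with $\|x-z\|\le r$,
$$|F_r(x)-F_r(z)|\le4R|v(x)-v(z)|+\|x-z\|\bigl(E_r(x)+E_r(z)\bigr).\tag{4}$$
At a point of $K$ where $E_r(x)+E_r(z)\ge5$, this follows from (3).

At any other point $|v(z)-u(z)|<1/8$. So the number $\zeta=v(z)e^{-ig(z)/R}$ satisfies $|\zeta|\le1$ and $\operatorname{Re}\zeta\ge3/4$. The angle $\delta=(g(z)-g(x))/R$ has $|\delta|\le1/12$. Rotation through $\delta$ therefore keeps $\zeta$ in the half-plane where $\Theta$ is the argument, and $\Theta(\zeta e^{i\delta})=\Theta(\zeta)+\delta$. In other words, at this point
$$F_r(z)=g(x)+R\,\Theta\bigl(v(z)e^{-ig(x)/R}\bigr).$$
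Comparing with the definition of $F_r(x)$, we get $|F_r(x)-F_r(z)|\le4R|v(x)-v(z)|$ there. This proves (4).

Now (2) and (4) give (iii). They also give the norm bound $(4+8\tau)L\|x-z\|$ when $\|x-z\|\le r$. When $\|x-z\|>r$, part (i) gives the bound $(1+8\tau)L\|x-z\|$. This completes (ii). □

The last lemma removes error terms of the kind that appear in (iii).

LEMMA 3.4. *Let $h\colon X\to Y_y$ have norm constant $L_1$. Let $V\colon X\to Y_y$ be nonnegative and vanish on $S$, with $\|V(x)\|\le N$ for all $x$. Suppose that $b\ge0$ and*
$$|h(x)-h(z)|\le\|x-z\|\bigl(by+V(x)+V(z)\bigr)\qquad(x,z\in X).$$
*Let $\varepsilon>0$ and $b'=b+2\varepsilon$. Then $h|_S$ has an $(L_1+2b'N/\varepsilon,\ b'y)$-Lipschitz extension to $X$.*

*Proof.* Again identify $Y_y$ with $C(K)$. Let $K_x$ be the closure of $\{V(x)<\varepsilon\}$, a set that is both open and closed. We have $V(x)\le\varepsilon$ on $K_x$ and $V(x)\ge\varepsilon$ off $K_x$. Also $K_s=K$ for $s\in S$. On $K_x\cap K_z$ we have $|h(x)-h(z)|\le b'\|x-z\|$. Define
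$$\phi_z(x)=\begin{cases}h(z)+b'\|x-z\|&\text{on }K_z,\\ h(s_0)+b'\|x-s_0\|&\text{on }K\setminus K_z.\end{cases}$$
Each $\phi_z$ has order constant $b'y$. On $K_x$ we have $\phi_z(x)\ge h(x)$, with equality when $z=x$. In particular $\phi_z(s_0)\ge h(s_0)$ on all of $K$. So the lattice infimum $F(x)=\inf_z\phi_z(x)$ exists and has order constant $b'y$.

Multiplication by the indicator of $K_x$ preserves infima, so $F(x)=h(x)$ on $K_x$. Thus $F=h$ on $S$. Considering $K_x\cap K_z$ and its complement separately, we find
$$|F(x)-F(z)|\le|h(x)-h(z)|+\frac{b'}{\varepsilon}\|x-z\|\bigl(V(x)+V(z)\bigr).$$
Taking norms finishes the proof. □

**4. The extension theorem.** We treat in turn the case of $a$ close to $1$, the intermediate range, and the case of small $b$.

PROPOSITION 4.1. *For every $\varepsilon>0$ the pair $(1+\varepsilon,C_\varepsilon\kappa)$ is admissible.*

*Proof.* Choose $J$ with $(1+12/J)(1+10/J)\le1+\varepsilon$, and put $M=2^J$. By Lemma 3.1, after multiplying $L$ by $1+12/J$ we may assume that $|f-g|\le Md\,y$. Put
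$$F_r=P_{r/J}f=P_{r/J}g+P_{r/J}(f-g).$$
Within distance $r$ of $U_r$ we have $|f-g|\le4Mry$. By Lemma 2.1, $F_r$ is $(L,(1+4MJ\kappa)y)$-Lipschitz on $U_r$. It also satisfies $\|F_r-f\|\le Lr/J$ and $|F_r-g|\le(1+4M)ry$ there. Apply Lemma 3.2. □

PROPOSITION 4.2. *For $1\le\tau\le\kappa$ the pair $(700\tau,700\kappa/\tau)$ is admissible.*

*Proof.* Lemma 3.1 with $J=1$ gives the hypothesis of Lemma 3.3, with $13L$ in place of $L$. Apply Lemma 3.2 to the mappings of Lemma 3.3, with $\alpha=4\tau$ and $\alpha'=24$. For any $\tau\ge1$, the resulting extension is $(676\tau L,(245+48\kappa/\tau)y)$-Lipschitz. □

PROPOSITION 4.3. *Let $\beta$ be a centering constant for $X$. For every $\varepsilon>0$ the pairs $(C_\varepsilon\kappa,\beta+\varepsilon)$ and $(C_\varepsilon^n,1+\varepsilon)$ are admissible.*

*Proof.* We may assume $\varepsilon\le1$, and it suffices to obtain $10\varepsilon$ in place of $\varepsilon$. Carry out the preceding construction with $\tau=48\kappa$, and keep the name $f$ for the mapping supplied by Lemma 3.1. We obtain an extension $h=\sum\psi_rF_r$ with values in $Y_y$ and norm constant $L_1=676\tau L$. The coefficient of $y$ in Lemma 3.3(iii) is now $1$. We shall verify the hypothesis of Lemma 3.4.

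For $x\notin S$ let $W(x)$ be the sum of $E_r(x)$ over the dyadic $r$ with $d(x)/3\le r\le3d(x)/\varepsilon$. Then
$$\|W(x)\|\le C_\varepsilon\kappa L,\qquad|h(x)-f(x)|\le2d(x)W(x).$$

For $z\notin S$ let $B$ be the closed ball of radius $d(z)/\varepsilon$ about $z$. Choose a maximal $\varepsilon d(z)$-separated subset $\{s_1,\dots,s_m\}$ of $S\cap B$ with $s_1=\bar z$. Let $\lambda$ be given by Definition 2.3. We claim that
$$\sum_j\lambda_j\|s_j-s\|\le(\beta+3\varepsilon)\|z-s\|\qquad(s\in S).\tag{5}$$
If $s\in B$, it lies within $\varepsilon d(z)$ of some $s_i$, so the sum is at most $\beta\|z-s\|+(\beta+1)\varepsilon d(z)$. If $s\notin B$, the sum is at most $\beta d(z)+\|\bar z-s\|\le3d(z)+\|z-s\|$. In both cases (5) follows. Put
$$W'(z)=\frac1{d(z)}\Bigl(|h(z)-h(\bar z)|+\sum_j\lambda_j|h(z)-h(s_j)|\Bigr).$$
Since $\sum\lambda_j\|s_j-z\|\le3d(z)$, we have $\|W'(z)\|\le4L_1$. By (5), for every $s\in S$,
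$$|h(z)-h(\bar z)|\le d(z)W'(z),\qquad |h(z)-h(s)|\le(\beta+3\varepsilon)\|z-s\|y+d(z)W'(z).\tag{6}$$
Set $W=W'=0$ on $S$. Now let $d(x)\le d(z)$ and $\ell=\|x-z\|>0$.

*Case* 1: $\ell<d(x)/2$. Every $r$ that contributes to (1) occurs in both $W(x)$ and $W(z)$. So (1) and Lemma 3.3 give
$$|h(x)-h(z)|\le\ell\bigl(y+W(x)+3W(z)\bigr).$$

*Case* 2: $d(x)/2\le\ell\le d(x)/\varepsilon$. Take a dyadic $r$ in $[d(x)/\varepsilon,2d(x)/\varepsilon)$. Then $\ell\le r\le4\ell/\varepsilon$ and $d(z)\le2r$, so $r$ occurs in both $W(x)$ and $W(z)$. At both points $|h-F_r|\le(2d+r)W\le5rW$. By Lemma 3.3(iii),
$$|h(x)-h(z)|\le\ell\Bigl(y+\frac{21}{\varepsilon}\bigl(W(x)+W(z)\bigr)\Bigr).$$

*Case* 3: $\ell>d(x)/\varepsilon$. If $z\in S$, then $x\in S$ and $|h(x)-h(z)|\le\ell y$. Otherwise $d(z)\le\|z-\bar x\|\le(1+\varepsilon)\ell$. Passing from $x$ to $z$ through $\bar x$ and using (6), we get
$$|h(x)-h(z)|\le\ell\bigl((\beta+8\varepsilon)y+2W'(x)+2W'(z)\bigr).$$

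Thus Lemma 3.4 applies with $b=\beta+8\varepsilon$, $V=21W/\varepsilon+2W'$ and $N=C_\varepsilon\kappa L$. This gives the first pair.

For the second pair take $\kappa=n$ and define instead
$$W'(z)=\frac1{d(z)}\sum_j|h(z)-h(s_j)|.$$
Comparison of volumes gives $m\le(1+2/\varepsilon^2)^n$, so $\|W'(z)\|\le(1+2/\varepsilon^2)^nL_1/\varepsilon$. Every $s\in S$ is within $(1+\varepsilon)\|z-s\|$ of some $s_j$: use maximality if $s\in B$, and $s_1$ if $s\notin B$. Hence (6) holds with $1$ in place of $\beta$, and the rest of the argument is unchanged. □

We can now state the main result.

THEOREM 4.1. *Let $X$ be an $n$-dimensional normed space with smoothing constant $\kappa$ and centering constant $\beta$. Let $Y$ be any order complete Banach lattice, and let $\varepsilon>0$. Then $(a,b)$ is admissible for $(X,Y)$ in each of the following cases:*

(i) $a\ge1+\varepsilon$, $\ b\ge\beta+\varepsilon$ *and* $ab\ge C_\varepsilon\kappa$;

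(ii) $b\ge1+\varepsilon$ *and* $a\ge C_\varepsilon^n$.

*For $X=\ell_p^n$, part* (i) *holds with $\beta_p$ and $n^{\max(1/2,1/p)}$ in place of $\beta$ and $\kappa$.*

*Proof.* Increasing either member of an admissible pair keeps it admissible, so (ii) is contained in Proposition 4.3.

Let $D\ge700$ be at least as large as the constants in Propositions 4.1 and 4.3, and suppose $ab\ge700D\kappa$. If $a\le700$, then $b\ge D\kappa$ and Proposition 4.1 applies. If $b\le700$, then $a\ge D\kappa$ and Proposition 4.3 applies. Otherwise put $\tau=\min(a/700,\kappa)$. Then $1\le\tau\le\kappa$, $700\tau\le a$ and $700\kappa/\tau\le b$, so Proposition 4.2 applies. The last assertion follows from Proposition 2.1. □

REMARK. In the notation of [15], the extension satisfies $|F^0(x;h)|\le by\|h\|$ for all $x,h\in X$. Thus $|Ah|\le by\|h\|$ for every $A\in\partial F(x)$.

**5. Necessary conditions for admissibility.** For a linear operator $T\colon X\to Y$ put $\langle T\rangle=\sup_{\|x\|\le1}Tx$, as in [15, Proposition 2.5]. This is the least order constant of $T$. The gap between the two constants of a linear operator turns out to bound the product $ab$ from below.

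PROPOSITION 5.1. *If $(a,b)$ is admissible for $(X,Y)$, then every linear $T\colon X\to Y$ satisfies*
$$\|\langle T\rangle\|\le32\pi\,ab\,\|T\|.$$

*Proof.* Let $e=\langle T\rangle\ne0$, and identify $Y_e$ with $C(K)$. Then $(Tx)(\omega)=\xi_\omega(x)$, where $\omega\mapsto\xi_\omega\in X^*$ is continuous. The continuous function $\|\xi_\omega\|$ is the supremum defining $\langle T\rangle$, so $\|\xi_\omega\|=1$ for all $\omega$.

The mapping $f(x)=\cos(Tx)$ has norm constant $\|T\|$. Let $S$ be a maximal $4\pi b$-separated subset of $X$. Since $|f|\le e$, the restriction $f|_S$ has order constant $e/(2\pi b)$. So it has an $(a\|T\|,e/(2\pi))$-Lipschitz extension $F$. Put $G=|F-f|$. Every point is within $4\pi b$ of $S$, so
$$\|G(x)\|\le4\pi b(a+1)\|T\|\le8\pi ab\|T\|.\tag{7}$$
Also, $G$ is bounded and continuous for the supremum norm of $C(K)$.

Fix $\omega$ and a unit vector $h$ with $\xi_\omega(h)=1$. Translation by $\pi h$ changes the sign of $f(\cdot)(\omega)$, and changes $F(\cdot)(\omega)$ by at most $1/2$. Hence
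$$G(x)(\omega)+G(x+\pi h)(\omega)\ge2|\cos\xi_\omega(x)|-\tfrac12 .$$
Moreover $|\cos\xi_\omega(x)|+|\cos\xi_\omega(x+\pi h/2)|\ge1$. Average these inequalities over a ball whose radius tends to infinity. Translation by a vector of norm at most $\pi$ changes the averages by $o(1)$, uniformly in $\omega$. So the average of $G$ is at least $(1/4-o(1))e$. Comparison with (7) proves the assertion. □

The second obstruction appears already when we extend to one more point.

PROPOSITION 5.2. *Let $(a,b)$ be admissible for $(X,Y)$. Suppose the unit ball of $X$ contains points $s_1,\dots,s_N$, $N\ge2$, at mutual distances at least $\gamma>b$. If $y_1,\dots,y_N$ are disjoint positive unit vectors in $Y$, then*
$$6a\ge(\gamma-b)\|y_1+\dots+y_N\|.$$

*Proof.* Put $y=\sum y_j$ and $f(x)=\sum_j(\gamma-2\|x-s_j\|)^+y_j$. At each $x$ at most one term is nonzero, so $f$ has norm constant $4$. Since $f(s_j)=\gamma y_j$, it has order constant $y$ on $S=\{s_1,\dots,s_N\}$.

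Let $F$ be a $(4a,by)$-Lipschitz extension of $f|_S$. Then $F(0)\ge\gamma y_j-by$ for each $j$. Taking the supremum over $j$ gives $F(0)\ge(\gamma-b)y$. On the other hand, $\|F(0)\|\le\gamma+4a\le6a$. □

THEOREM 5.1. *Let $1\le p\le\infty$ and $1\le q<\infty$. Let $Y$ be an infinite dimensional $L_q$-space, and let $(a,b)$ be admissible for $(\ell_p^n,Y)$.*

(i) *If $p\ge2$, then $32\pi ab\ge\sqrt{n/q}$. If $q\le p\le2$, then $32\pi ab\ge n^{1/p}$.*

(ii) *If $b<\beta_p$ and $n\ge n_0$, then $a\ge e^{cn}$. Here $c>0$ and $n_0$ depend only on $p,q,b$.*

(iii) *If $p=q=2$ and $n\ge2$, then $a>1$.*

*Proof.* The space $Y$ contains a sequence $(y_j)$ of disjoint positive unit vectors, and hence contains every $\ell_q^N$ isometrically as a sublattice.

(i) Let $p\ge2$. Regard $L_q(\{-1,1\}^n)$, with the uniform probability, as a sublattice of $Y$, and put $(Tx)(\sigma)=\sum\sigma_ix_i$. Then $\langle T\rangle$ is the constant function $n^{1-1/p}$. Khinchin's inequality gives $\|T\|\le\sqrt q\,n^{1/2-1/p}$.

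If $q\le p\le2$, put $Tx=\sum x_iy_i$ instead. Then $\|\langle T\rangle\|=n^{1/q}$ and $\|T\|=n^{1/q-1/p}$. In both cases apply Proposition 5.1.

(ii) We use the Gilbert–Varshamov bound: for $0<\theta<1-1/k$, there are at least $\exp(2m(1-1/k-\theta)^2)$ words in $\{1,\dots,k\}^m$ any two of which differ in at least $\theta m$ places. To see this, take a maximal such family and estimate the size of a Hamming ball by Hoeffding's inequality.

Fix $\gamma\in(b,\beta_p)$. For $p\ge2$ take $k=2$ and $m=n$, and encode the words as vectors with entries $\pm n^{-1/p}$. These are unit vectors at mutual distances at least $2\theta^{1/p}$.

For $p<2$ take $m=\lfloor n/k\rfloor$ blocks of $k$ coordinates. Encode a word by placing $m^{-1/p}$ at the indicated position in each block, and $0$ elsewhere. These are unit vectors at mutual distances at least $(2\theta)^{1/p}$.

In both cases the parameters $\theta$ and $k$ can be fixed, independently of $n$, so that the distances are at least $\gamma$. The number $N$ of vectors is exponential in $n$, and Proposition 5.2 gives $6a\ge(\gamma-b)N^{1/q}$.

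(iii) The mapping $f(x)=x_1y_1+x_2y_2$ has norm constant $1$. For $\eta>0$ it has order constant $y_1+\eta y_2$ on $S=\{e_1,-e_1,\eta e_2\}$, where $e_i$ are the coordinate vectors. An extension $F$ of $f|_S$ with norm constant $1$ must have $F(0)=0$, by strict convexity. Comparing $F(0)$ with $F(\eta e_2)=\eta y_2$ gives $b\ge1/\eta$. Since $\eta$ is arbitrary, $a=1$ is impossible. □

REMARK. Some restriction on $Y$ is needed. In $L_\infty$ the pair $(1,1)$ is admissible, by McShane's formula with $y\wedge L\mathbf 1$ in place of $y$.

For $Y=L_1$, Theorem 5.1 shows that both the threshold $\beta_p$ and the exponent $\max(1/2,1/p)$ in Theorem 4.1 are exact for every $p$. In the Hilbert case we have the following.

COROLLARY 1. *Let $Y$ be an infinite dimensional $L_2$-space and let $\varepsilon>0$. If $a\ge1+\varepsilon$, $b\ge\sqrt2+\varepsilon$ and $ab\ge C_\varepsilon\sqrt n$, then every $(L,y)$-Lipschitz mapping from a subset of $\ell_2^n$ into $Y$ has an $(aL,by)$-Lipschitz extension to $\ell_2^n$. No pair $a,b\ge1$ with $ab<\sqrt n/(32\pi)$ has this property.*

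*For fixed $b$, the infimum $a_n(b)$ of the possible values of $a$ satisfies, as $n\to\infty$,*
$$a_n(b)\asymp\sqrt n\quad\text{if }b>\sqrt2,\qquad\qquad\log a_n(b)\asymp n\quad\text{if }1<b<\sqrt2,$$
*with constants depending on $b$.*

*Proof.* Combine Theorems 4.1 and 5.1 with the Note after Definition 2.2. □

The case $a=b$ can be stated without reference to order. Let $Z=L_2(0,\infty)\cap L_\infty(0,\infty)$, with norm $\max(\|u\|_2,\|u\|_\infty)$. Let $e(\ell_2^n,Z)$ be the infimum of the numbers $a$ such that every $1$-Lipschitz mapping from a subset of $\ell_2^n$ into $Z$ has an $a$-Lipschitz extension to $\ell_2^n$.

COROLLARY 2. *There are absolute constants $c,C>0$ such that $cn^{1/4}\le e(\ell_2^n,Z)\le Cn^{1/4}$.*

*Proof.* Let $f\colon S\to Z$ be $1$-Lipschitz, with $f(s_0)=0$. For each integer $k\ge1$, the mapping $1_{(0,k)}f$ is $(1,1_{(0,k)})$-Lipschitz into $L_2$. Extend it by Corollary 1 with $a=b=Cn^{1/4}$. At each point of $\ell_2^n$, take the weak limit of these extensions along a fixed free ultrafilter. The balls of $Z$ are weakly compact in $L_2$, so the limit is a $Cn^{1/4}$-Lipschitz extension of $f$ into $Z$.

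Conversely, suppose the factor $a$ suffices for $Z$. Let $f\colon S\to\ell_2$ be $(1,y)$-Lipschitz, with $f(s_0)=0$. Choose disjoint intervals $I_j$ of length $y(j)^2$. The embedding
$$u\mapsto\sum_{y(j)>0}\frac{u(j)}{y(j)}1_{I_j}$$
turns $f$ into a $1$-Lipschitz mapping into $Z$. Extend that mapping. Then define the $j$th coordinate of $F$ to be $y(j)$ times the average of the extension over $I_j$, or $0$ if $y(j)=0$. This $F$ is an $(a,ay)$-Lipschitz extension of $f$. By scaling, $(a,a)$ is admissible for $(\ell_2^n,\ell_2)$, and so $32\pi a^2\ge\sqrt n$. □

**6. Discussion of related work.** The class of mappings and the quantity $\langle T\rangle$ come from Papageorgiou [15]. Reiland [16] developed generalized gradients for the related interval-Lipschitz mappings. Lattice versions of McShane's formula are used by Arnau, Calabuig, Erdoğan and Sánchez Pérez [2] for their lattice Lipschitz operators, which satisfy a different pointwise inequality. In our setting McShane's formula yields the norm constant $\|y\|$, which cannot be bounded in terms of $L$ and $n$.

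The closest quantitative results known to us concern arbitrary Banach space ranges. Johnson, Lindenstrauss and Schechtman [8] extend from subsets of any $n$-dimensional space with loss $Cn$. Lee and Naor [10] reduced the loss to $C\sqrt n$ for $\ell_2^n$, and Naor [14] gives $Cn^{\max(1/2,1/p)}$ for all $\ell_p^n$. These theorems apply to our problem if $Y_y$ is normed by the maximum of $\|\cdot\|/L$ and the order unit norm. They then give admissible pairs in which both members have the order of the $\kappa$ of Proposition 2.1, so that the product has order $\kappa^2$. Theorem 4.1 lowers the product to order $\kappa$ and allows either factor to stay bounded.

Mendel and Naor [13, Theorem 1.17], building on work of Kalton, showed that a loss of order $n^{1/4}$ is unavoidable for extension from subsets of $\ell_2^n$ into suitable Banach spaces. Corollary 2 realizes this rate in a classical function space, with a matching upper bound for all subsets. Lower bounds obtained by extending from a net go back to Lindenstrauss; see [7].

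Several of our tools have familiar sources. Lemma 3.2 is a gluing argument of Whitney's type [19]. Convolution was used in approximate extension problems by Bourgain [4] and Begun [3]. The density $\rho_0$ is the square of the first Dirichlet eigenfunction of the cube, and the relevance of the Dirichlet problem to extension is explained in [14]. Mollifying a circle valued mapping and then taking its phase is a device from the theory of liftings [5]. Lemma 3.4 is a lattice form of Lipschitz truncation [1], based on a pointwise inequality of Hajłasz's type [6]. The interpolation inequality in Proposition 2.1 is of the kind studied by Wells and Williams [18].

We have not determined what happens at the exact values $b=1$ and $b=\beta_p$, nor the best dependence of $C_\varepsilon$ on $\varepsilon$. The sharp product for $(\ell_p^n,L_q)$ when $p<2$ and $q>p$ is also not determined here.
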